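# Beyond Stochastic Approximation: A Direct Martingale Proof of Ergodicity and the CLT for History-Driven Target MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Hu, Ma and Eun (2025) on Markov chain Monte Carlo (MCMC) with a *history-driven target (HDT)*. The theorem says that the empirical measure converges almost surely to the target, and that it obeys a central limit theorem (CLT) whose covariance is that of the base sampler divided by $2\alpha+1$. The original proof rests on general stochastic approximation theory. We observe instead that suitable linear combinations of the $(\alpha+1)$-th powers of the visit counts have no mean drift. Both conclusions then follow from one martingale, for reversible, non-reversible and augmented samplers alike. We make explicit the stability and regularity conditions that the original proof uses, and show that the statement is false if either is omitted. We also verify both conditions for the four samplers implemented in the original paper.

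## 1 Introduction

Random walks estimate averages over a graph from local information, but they lose efficiency by returning to states that are already well sampled. One remedy is to let the walker consult its visit counts. The walk is then no longer Markovian, and its limit theorems need a new justification.

### 1.1 Recent Advances in History-Dependent Sampling

Doshi et al. (2023) introduced a self-repellent walk that reweights a reversible kernel by a negative power of the visit counts. Hu et al. (2025) moved the penalty into the target. To sample from $\mu$, they run an arbitrary base sampler with target

$$\pi_i[x]\propto \mu_i\,(x_i/\mu_i)^{-\alpha},\tag{1}$$

where $x$ is the current empirical measure and $\alpha\ge0$. Their Theorem 3.3 is the result we prove here.

Both papers use stochastic approximation (SA). So does the later score-repellent sampler of Hu et al. (2026), a different algorithm for which stability is proved rather than assumed. Ding and Anantharam (2026) give a direct analysis of another walk, which penalizes overused edges exponentially.

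### 1.2 Limitations of the Existing Proof

**Reliance on General Theory.** Hu et al. (2025, Appendices D and E) construct a Lyapunov function for a mean-field ODE and apply LaSalle's principle. They then invoke the SA convergence theorem of Delyon (2000) and the SA central limit theorem of Fort (2015). The covariance is extracted from a Jacobian and an integral of matrix exponentials. Most of the probabilistic work lies inside the two SA theorems.

**Implicit Hypotheses.** Their Assumption 1 is worded as positivity of every iterate. Its stated purpose, and its role in the proof, is to keep the iterates away from the boundary of the simplex. Likewise, the kernel is declared to be continuous in its target, but Appendix E.1 passes from continuity to a Lipschitz bound. The CLT being applied asks for a Hölder exponent above $1/2$ (Fort, 2015, condition A3(d) in the arXiv version).

*Can the theorem be obtained from the classical martingale limit theorems alone, in a way that explains the factor $2\alpha+1$?*

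### 1.3 Our Approach and Contributions

State $i$ is targeted with weight $\mu_i(x_i/\mu_i)^{-\alpha}$. A visit to $i$ increases the $(\alpha+1)$-th power of its rescaled count by an amount proportional, to first order, to the reciprocal of that weight. The two factors cancel, so these powers all grow at the same mean rate.

Summing reciprocal weights is an old device for reinforced processes. It underlies Rubin's urn construction (Davis, 1990; see Pemantle, 2007) and the martingales of Tarrès (2004). We combine it with the standard martingale approximation by the Poisson equation (Gordin and Lifšic, 1978), in the parameter-dependent form used in adaptive MCMC (Andrieu and Moulines, 2006). Our contributions are the following.

1. **A Direct Proof.** One decomposition yields both ergodicity and the CLT. It uses no ODE, Lyapunov function, spectral decomposition or SA theorem. Section 3.1 and Appendices A and B contain the whole argument.
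2. **Verified Hypotheses.** For the four samplers implemented by Hu et al. (2025), we prove stability instead of assuming it.
3. **Counterexamples.** We show that neither implicit hypothesis can be removed from the general theorem.

## 2 Preliminaries

**Basic Notations.** Let $\mathcal X$ be a finite set, $\Sigma$ its probability simplex, and $\mathrm{Int}(\Sigma)$ the set of strictly positive elements of $\Sigma$. Fix $\mu\in\mathrm{Int}(\Sigma)$ and $\alpha\ge0$. Functions on a finite set are column vectors, $\delta_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the maximum norm. Convergence in distribution is written $\Rightarrow$.

**Base Samplers.** A sampler moves on a finite set $\mathcal Z\subseteq\mathcal X\times\mathcal Y$, with state $Z=(X,Y)$. Without an auxiliary variable, $\mathcal Z=\mathcal X$. Functions on $\mathcal X$ are also regarded as functions on $\mathcal Z$.

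A *base sampler* is a continuous family $(P_\nu)_{\nu\in\mathrm{Int}(\Sigma)}$ of stochastic matrices on $\mathcal Z$ such that $P_\nu$ has a unique invariant law $\hat\nu$, whose $\mathcal X$-marginal is $\nu$. We do not require reversibility, aperiodicity or full rank. For a Markov chain $Z'_k=(X'_k,Y'_k)$ with kernel $P_\mu$, let

$$V^{\rm base}=\lim_{n\to\infty}\frac1n\,\mathbb E[S_nS_n^T],\qquad S_n=\sum_{k=1}^n(\delta_{X'_k}-\mu).$$

Note that $V^{\rm base}\mathbf 1=0$.

**HDT-MCMC.** Fix $Z_0$ and strictly positive initial counts $\tilde x_0$ with total mass $t_0$. Set

$$\tilde x_n=\tilde x_0+\sum_{k=1}^n\delta_{X_k},\qquad t_n=t_0+n,\qquad x_n=\tilde x_n/t_n .$$

Given the past $\mathcal F_n$, the state $Z_{n+1}$ has law $P[x_n](Z_n,\cdot)$, where $P[x]=P_{\pi[x]}$. We have $P[\mu]=P_\mu$ and $\|x_{n+1}-x_n\|\le1/t_n$. Omitting the initial counts changes $x_n$ by $O(1/n)$, which affects neither limit theorem.

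**Martingale Limit Theorems.** Let $(\xi_k)$ be square-integrable martingale differences. We use two textbook results (Hall and Heyde, 1980, Theorem 2.18 and Corollary 3.1).

- **(M1)** If $\sup_k\mathbb E[\xi_{k+1}^2\mid\mathcal F_k]<\infty$ almost surely, then $n^{-1}\sum_{k\le n}\xi_k\to0$ almost surely.
- **(M2)** Let $s_n>0$ and $\tau^2\ge0$ be constants. Suppose that, in probability and for every $\varepsilon>0$,
$$s_n^{-2}\sum_{k<n}\mathbb E[\xi_{k+1}^2\mid\mathcal F_k]\to\tau^2,\qquad s_n^{-2}\sum_{k<n}\mathbb E\big[\xi_{k+1}^2 1_{\{|\xi_{k+1}|>\varepsilon s_n\}}\mid\mathcal F_k\big]\to0 .$$
Then $s_n^{-1}\sum_{k\le n}\xi_k\Rightarrow N(0,\tau^2)$.

**Weighted Sums.** For $p\ge0$, summation by parts gives

$$\Big|\sum_{k<n}t_k^pa_k\Big|\le2t_n^p\max_{m\le n}\Big|\sum_{k<m}a_k\Big|.\tag{2}$$

Applying this to $a_k-a$ shows that

$$\frac1n\sum_{k<n}a_k\to a\quad\text{implies}\quad t_n^{-p-1}\sum_{k<n}t_k^pa_k\to\frac a{p+1}.\tag{3}$$

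## 3 Main Results

We first build a statistic with no mean drift and approximate it by a martingale. We then deduce the limit theorem and check its hypotheses for concrete samplers.

### 3.1 Design of a Drift-Free Statistic

Fix $f\in\mathbb R^{\mathcal X}$ with $\mu^Tf=0$. For a positive vector $x$, define

$$\Phi_f(x)=\frac1{\alpha+1}\sum_i\mu_if(i)\Big(\frac{x_i}{\mu_i}\Big)^{\alpha+1},\qquad f_x(i)=\frac{\partial\Phi_f}{\partial x_i}(x)=f(i)\Big(\frac{x_i}{\mu_i}\Big)^{\alpha}.$$

By (1), $\pi[x]^Tf_x$ is a multiple of $\mu^Tf$. Hence

$$\boxed{\ \pi[x]^Tf_x=0\quad\text{for every }x\in\mathrm{Int}(\Sigma).\ }\tag{4}$$

This identity lets us solve the Poisson equation for $f_x$. Put $A_x=I-P[x]+\mathbf 1\mathbf 1^T$. Suppose that $A_xg=\phi$, where $\phi$ has mean zero under the invariant law of $P[x]$. Averaging against that law gives $\mathbf 1^Tg=0$, and so $g-P[x]g=\phi$. When $\phi=0$, uniqueness of the invariant law forces $g$ to be constant, hence zero. Thus $A_x$ is invertible, and by (4),

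$$g_x=A_x^{-1}f_x\quad\text{and}\quad h_x=P[x]g_x\qquad\text{satisfy}\qquad g_x-h_x=f_x .\tag{5}$$

Both $g_x$ and $h_x$ are smooth functions of the pair $(x,P[x])$, so they are continuous in $x$. The variables

$$D_{k+1}=g_{x_k}(Z_{k+1})-h_{x_k}(Z_k)$$

are martingale differences. Each takes finitely many values, and $|D_{k+1}|\le2\|g_{x_k}\|$.

**Assumption 1 (Stability).** Almost surely, $\inf_n\min_ix_n(i)>0$. The bound may depend on the sample path.

**Lemma 3.1.** *Under Assumption 1, there is an almost surely finite $C$ such that, for $n\ge2$,*

$$\Phi_f(x_n)=t_n^{-\alpha-1}\sum_{k<n}t_k^\alpha D_{k+1}+\frac{R_n}{t_n},\qquad |R_n|\le C\log n+\sum_{k<n}\|h_{x_{k+1}}-h_{x_k}\|.\tag{6}$$

The proof, in Appendix A, is a Taylor expansion followed by a telescoping sum.

### 3.2 Performance of HDT-MCMC

The next condition is used only for the CLT, and only to bound the last sum in (6).

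**Assumption 2 (Regularity).** In some neighborhood of $\mu$, the map $\nu\mapsto P_\nu$ is Hölder continuous with an exponent $\beta>1/2$.

**Theorem 3.2 (Ergodicity and CLT; Hu et al., 2025, Theorem 3.3).** *For every base sampler and every $\alpha\ge0$, the following hold under Assumption 1.*

*(a) $x_n\to\mu$ almost surely.*

*(b) If Assumption 2 also holds, then*

$$\sqrt n\,(x_n-\mu)\Rightarrow N\Big(0,\ \frac{1}{2\alpha+1}V^{\rm base}\Big).$$

The proof is in Appendix B. The martingale strong law applied to (6) gives $\Phi_f(x_n)\to0$ for every centered $f$, which forces $x_n\to\mu$. Near $\mu$, the statistic $\Phi_f(x)$ equals $f^T(x-\mu)$ to first order. The martingale in (6) has weights $t_k^\alpha$, so its variance carries the factor

$$\int_0^1u^{2\alpha}\,du=\frac1{2\alpha+1}.$$

*Remark 3.1.* Assumptions 1 and 2 make explicit the conditions discussed in Section 1.2. Assumption 1 is also a consequence of (a), so it is necessary. Assumption 2 is local and allows any exponent above $1/2$, whereas the original argument asserts Lipschitz dependence on compact sets.

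### 3.3 Stability of Metropolis-Type Samplers

Let $\mathcal X$ be the vertex set of a connected graph without loops. For neighbors $i$ and $j$, call a step an *$(i,j)$-exit* if it leaves $i$ and either goes to $j$ or ends a stay at $i$ that was entered from $j$. The second case accommodates samplers that avoid backtracking.

**Proposition 3.3.** *Suppose there is $c>0$ such that, for all neighbors $i,j$, the next step is an $(i,j)$-exit with conditional probability at least $c$ whenever $X_n=i$ and $x_n(j)/\mu_j\le x_n(i)/\mu_i$. Then Assumption 1 holds.*

**Corollary 3.4.** *Let the base sampler be one of those implemented by Hu et al. (2025): Metropolis–Hastings (MH), multiple-try Metropolis (MTM) with any of their listed balancing functions, MH with delayed acceptance (MHDA), or the 2-cycle chain alternating MH and MTM. Then Assumptions 1 and 2 hold, and so do both conclusions of Theorem 3.2.*

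Both results are proved in Appendix C. They use the fact that moves toward less-visited states are readily accepted, which also drives the stability analysis of the Wang–Landau algorithm by Fort et al. (2015).

## 4 Counterexamples

Read literally, the original theorem assumes only positive iterates and ergodic, full-rank kernels that are continuous in the target. Both of its conclusions can fail under that reading. In this section $\mathcal X=\{0,1\}$, $\mu$ is uniform and $\alpha=1$, so that $\pi[x]=(x(1),x(0))$.

### 4.1 Positivity Does Not Give Ergodicity

Let $P_\nu=(1-\varepsilon)I+\varepsilon\mathbf 1\nu^T$ with $\varepsilon=(\nu_0\nu_1)^2$. This kernel is positive, reversible, invertible and polynomial in $\nu$. Start from $X_0=0$ and $\tilde x_0=(1,1)$. Every $x_n$ lies in $\mathrm{Int}(\Sigma)$.

If the walker has not moved by time $n$, then $\pi_0[x_n]=1/(n+2)$, so it moves at the next step with probability at most $(n+2)^{-2}$. It therefore stays at $0$ forever with probability at least $\prod_{m\ge2}(1-m^{-2})=1/2$.

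### 4.2 Continuity Does Not Give the CLT

**Proposition 4.1.** *There are initial counts and a base sampler on $\{0,1\}\times\{-1,1\}$, with positive invertible kernels, for which Assumption 1 holds but $\sqrt n(x_n-\mu)$ is not tight.*

The construction is in Appendix D. It uses an auxiliary variable, as the original theorem allows. We make no claim about the CLT for samplers on $\mathcal X$ itself that violate Assumption 2. The original argument does not cover those either.

## 5 Conclusion

Raising the visit counts to the power $\alpha+1$ removes the mean drift of HDT-MCMC on the whole interior of the simplex. Ergodicity then follows from the martingale strong law, and the variance reduction from the martingale CLT with polynomial weights. For the Metropolis-type samplers considered here, a counting argument supplies the stability that was previously assumed.

## Appendix A. Proof of Lemma 3.1

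In Appendices A and B, implied constants may depend on the sample path. By Assumption 1, almost every path $(x_k)$ stays in a compact subset of $\mathrm{Int}(\Sigma)$. On that subset, $g_x$ and $h_x$ are bounded and uniformly continuous.

The function $\Phi_f$ is homogeneous of degree $\alpha+1$, so Taylor's formula gives

$$\Phi_f(\tilde x_{k+1})-\Phi_f(\tilde x_k)=t_k^{\alpha+1}\big[\Phi_f(x_k+\delta_{X_{k+1}}/t_k)-\Phi_f(x_k)\big]=t_k^\alpha\big[f_{x_k}(X_{k+1})+O(1/t_k)\big].$$

Write $H_k=h_{x_k}(Z_k)$. By (5),

$$f_{x_k}(X_{k+1})=D_{k+1}+(H_k-H_{k+1})+(h_{x_{k+1}}-h_{x_k})(Z_{k+1}).$$

Substitute this and sum over $k<n$. The left side telescopes to $t_n^{\alpha+1}\Phi_f(x_n)-\Phi_f(\tilde x_0)$. On the right side:

- The terms $H_k-H_{k+1}$ have bounded partial sums, so by (2) they contribute $O(t_n^\alpha)$.
- The Taylor errors contribute $O(t_n^\alpha\log n)$.
- The increments of $h$ contribute at most $t_n^\alpha\sum_{k<n}\|h_{x_{k+1}}-h_{x_k}\|$ in absolute value.

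Dividing by $t_n^{\alpha+1}$ gives (6). ∎

## Appendix B. Proof of Theorem 3.2

### B.1 Ergodicity

Since $\|x_{k+1}-x_k\|\to0$, uniform continuity of $h$ gives $R_n=o(n)$. Since $\sup_k\|g_{x_k}\|<\infty$, (M1) gives $n^{-1}\sum_{k<n}D_{k+1}\to0$. By (3) and (6), $\Phi_f(x_n)\to0$ almost surely.

Taking $f=\delta_i/\mu_i-\delta_j/\mu_j$, we obtain

$$\big(x_n(i)/\mu_i\big)^{\alpha+1}-\big(x_n(j)/\mu_j\big)^{\alpha+1}\to0\qquad\text{for all }i,j .$$

Every limit point of $(x_n)$ is thus a probability vector proportional to $\mu$. This proves (a). ∎

### B.2 CLT

**Part I: the variance.** Let $v_x=P[x](g_x^2)-h_x^2$, with squares taken entrywise. By (a) and continuity,

$$\mathbb E[D_{k+1}^2\mid\mathcal F_k]=v_{x_k}(Z_k)=v_\mu(Z_k)+o(1).$$

Let $\rho_n=n^{-1}\sum_{k<n}\delta_{Z_k}$. For each $z$, apply (M1) to $1_{\{Z_{k+1}=z\}}-P[x_k](Z_k,z)$. As $P[x_k]\to P_\mu$, this gives $\rho_n^T-\rho_n^TP_\mu\to0$. Every limit point of $\rho_n$ is therefore invariant for $P_\mu$, so $\rho_n\to\hat\mu$. Hence, almost surely,

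$$\frac1n\sum_{k<n}\mathbb E[D_{k+1}^2\mid\mathcal F_k]\to\sigma^2:=\hat\mu^Tv_\mu .\tag{7}$$

To identify $\sigma^2$, apply (5) at $x=\mu$ to the base chain. Since $f_\mu=f$,

$$f^TS_n=\sum_{k<n}\big[g_\mu(Z'_{k+1})-h_\mu(Z'_k)\big]+h_\mu(Z'_0)-h_\mu(Z'_n).$$

The last two terms are bounded. The summands are martingale differences with variances $\mathbb E\,v_\mu(Z'_k)$, whose averages tend to $\sigma^2$. Thus $\sigma^2=f^TV^{\rm base}f$.

**Part II: the limit of $\Phi_f$.** Apply (M2) with $\xi_{k+1}=t_k^\alpha D_{k+1}$ and $s_n=t_n^{\alpha+1/2}$. By (7) and (3) with $p=2\alpha$, the variance condition holds with $\tau^2=\sigma^2/(2\alpha+1)$.

For $k<n$ we have $|\xi_{k+1}|/s_n\le2\|g_{x_k}\|/\sqrt{t_n}$. This bound is $\mathcal F_k$-measurable and tends to zero uniformly in $k$. So the second sum in (M2) is almost surely zero for large $n$.

We may take $\beta<1$ in Assumption 2. By (5), $h_x$ is $\beta$-Hölder near $\mu$, so (a) and (6) give $R_n=O(n^{1-\beta})=o(\sqrt n)$. Multiplying (6) by $\sqrt{t_n}$ and using $t_n/n\to1$, we obtain

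$$\sqrt n\,\Phi_f(x_n)\Rightarrow N\Big(0,\frac{f^TV^{\rm base}f}{2\alpha+1}\Big).\tag{8}$$

**Part III: return to $x_n$.** Let $F(x)$ be the vector with entries $F_i(x)=\Phi_{\delta_i-\mu_i\mathbf 1}(x)$. For any $a\in\mathbb R^{\mathcal X}$ we have $a^TF=\Phi_f$ with $f=a-(\mu^Ta)\mathbf 1$, and $f^TV^{\rm base}f=a^TV^{\rm base}a$. By (8) and the Cramér–Wold device,

$$\sqrt n\,F(x_n)\Rightarrow N\big(0,V^{\rm base}/(2\alpha+1)\big).$$

Since $\Phi_f(\mu)=0$ and $\nabla\Phi_f(\mu)=f$, we have $F(x)=x-\mu+O(\|x-\mu\|^2)$ for $x\in\Sigma$ near $\mu$. With (a), this gives $x_n-\mu=F(x_n)+o(\|F(x_n)\|)$ almost surely. Slutsky's lemma proves (b). ∎

## Appendix C. Proofs of Proposition 3.3 and Corollary 3.4

**Proof of Proposition 3.3.** Fix neighbors $i,j$. Let $q_k$ be the conditional probability, given $\mathcal F_k$, that the step from time $k$ is an $(i,j)$-exit. Each visit to $j$ accounts for at most two exits: the step into it and the end of the following stay at $i$. By (M1), almost surely,

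$$\sum_{k<n}q_k\le2\tilde x_n(j)+o(n).$$

Let $m\le n$ be the smallest index such that $x_k(j)/\mu_j\le x_k(i)/\mu_i$ for all $m\le k<n$. Either $m=0$ or the inequality fails at $m-1$. In both cases,

$$\tilde x_m(i)\le(\mu_i/\mu_j)\,\tilde x_n(j)+O(1).$$

Every visit to $i$ at a time $k\in[m,n)$ has $q_k\ge c$, so

$$\tilde x_n(i)-\tilde x_m(i)\le1+c^{-1}\sum_{k<n}q_k .$$

Together these bounds give $x_n(i)\le(\mu_i/\mu_j+2/c)\,x_n(j)+o(1)$. Chaining along paths in the graph gives a constant $L$ with $\max_ix_n(i)\le L\min_ix_n(i)+o(1)$. The maximum is at least $1/|\mathcal X|$ and every $x_n$ is positive, so Assumption 1 follows. ∎

**Proof of Corollary 3.4.** If $x_j/\mu_j\le x_i/\mu_i$, then $\pi_j[x]/\pi_i[x]\ge\mu_j/\mu_i$. Let $Q$ be the proposal kernel, which is positive on edges. At $i$, the probability that $j$ is proposed and passes the MH test is then at least $\min\{Q_{ij},Q_{ji}\mu_j/\mu_i\}>0$.

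- For MH, this event is a move to $j$.
- For MHDA, it produces a move to $j$ unless the current stay was entered from $j$. In that case the walker still leaves $i$.
- For MTM, with a fixed positive probability all candidates equal $j$ and all reference points equal $i$. The balancing identity $w(u)=u\,w(1/u)$ then reduces the acceptance test to that of MH.
- For the 2-cycle chain, each step is an MH or MTM step.

Proposition 3.3 therefore applies in all four cases.

The entries of each kernel are built from the ratios $\nu_j/\nu_i$ by arithmetic operations with positive denominators, square roots of positive quantities, minima and maxima. They are locally Lipschitz on $\mathrm{Int}(\Sigma)$, which gives Assumption 2. ∎

## Appendix D. Proof of Proposition 4.1

**Part I: the sampler.** Identify a target with its mass $p\in(0,1)$ at state $1$. Let $b$ be continuous with $|b(p)|\le p(1-p)/3$. From $(X,Y)$, draw the new coordinates $X^+\in\{0,1\}$ and $Y^+\in\{-1,1\}$ independently, with means

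$$\mathbb EX^+=\tfrac12\big[X+p+b(p)(b(p)-Y)\big],\qquad \mathbb EY^+=\tfrac12\big[Y+b(p)\big].$$

All transition probabilities are positive. The kernel is invertible, being a product of two updates of the form $(I+\Pi)/2$ with $\Pi^2=\Pi$. In stationarity $\mathbb EY=b(p)$, and hence $\mathbb EX=p$. So this is a base sampler.

A state with target mass at least $1/2$ is entered from the other state with probability at least $1/6$. By Proposition 3.3, Assumption 1 holds. By Theorem 3.2(a), the current target $p_m=x_m(0)$ tends to $1/2$ almost surely.

**Part II: the choice of $b$.** Take $\tilde x_0=(1,\sqrt2)$. Then $p_m$ lies in the finite set

$$G_m=\{(1+a)/(1+\sqrt2+m):a=0,\dots,m\}.$$

These sets are pairwise disjoint because $\sqrt2$ is irrational. We set

$$b(p)=p(1-p)\sum_{k\ge1}4^{-k}b_k(p),$$

choosing the functions $b_k$ and integers $n_k$ recursively from $n_0=0$.

Let $L_k\ge1$ be a Lipschitz constant of $p(1-p)\sum_{l<k}4^{-l}b_l(p)$, and choose $n_k\ge\max\{L_k^2,n_{k-1}^2,4^{5k}\}$. Let $b_k:[0,1]\to[-1,1]$ be continuous and piecewise linear, equal to $0$ on $G_m$ for $m<n_{k-1}$, and equal to $(-1)^m$ on $G_m$ for $n_{k-1}\le m<n_k$.

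The series converges uniformly, so $b$ is continuous and obeys the required bound. For $n_{k-1}\le m<n_k$,

$$B_m:=b(p_m)=r_m+(-1)^me_m,\qquad e_m=4^{-k}p_m(1-p_m),$$

where $r_m$ is the contribution of the terms $l<k$. On this range, $r_m$ and $e_m$ are bounded by $1$ and have increments $O(L_k/t_m)$.

**Part III: the bias.** Write $a_m\equiv a'_m$ if $n_k^{-3/2}\sum_{n_{k-1}\le m<n_k}t_m(a_m-a'_m)$ is bounded in probability as $k\to\infty$. Two kinds of terms are $\equiv0$:

- uniformly bounded martingale differences, by orthogonality;
- terms $c_m(U_{m+1}-U_m)$ with $c_m,U_m$ uniformly bounded and $c_{m+1}-c_m=O(L_k/t_m)$, since summation by parts bounds the weighted sum by $O(L_kn_k)$.

The formula for $\mathbb EY^+$ and these two rules give

$$\begin{aligned}
r_m(B_m-Y_m)&\equiv2r_m(Y_{m+1}-Y_m)\equiv0,\\
(-1)^me_m(B_m+3Y_m)&\equiv2(-1)^me_m(Y_{m+1}+Y_m)\equiv0,\\
(-1)^me_mr_m&\equiv0 .
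\end{aligned}$$

The last two lines use $U_m=(-1)^{m-1}Y_m$ and $U_m=(-1)^{m-1}/2$, respectively. Combining all three with the formula for $\mathbb EX^+$ yields

$$X_{m+1}-p_m\equiv2X_{m+1}-X_m-p_m\equiv B_m(B_m-Y_m)\equiv\tfrac43(-1)^me_mB_m\equiv\tfrac43e_m^2 .$$

Finally, $W_m=t_m(t_m-1)\big(x_m(1)-\tfrac12\big)$ satisfies $W_{m+1}-W_m=t_m(X_{m+1}-p_m)$, and $W_{n_{k-1}}=O(n_k)$. Summing over $n_{k-1}\le m<n_k$ and using $p_m\to1/2$, we get

$$\sqrt{n_k}\,\big(x_{n_k}(1)-\tfrac12\big)=\big(\tfrac1{24}+o(1)\big)\,4^{-2k}\sqrt{n_k}+O_{\mathbb P}(1).$$

Since $4^{-2k}\sqrt{n_k}\ge2^k$, the left side tends to infinity in probability. ∎
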